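# Exact Dispatch under Ramping Constraints: With Linear Costs, Two Generators Are Easy and Three Are P-Complete

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The dispatch of one ramp-constrained generator can be planned by an exact dynamic program that examines only a few candidate output levels. We ask how many generators can share a microgrid before this property is lost. For linear generation costs the answer is two. With two generators and arbitrary demand, prices and discounting, the cost-to-go has polynomially many pieces in the horizon $T$, and the optimal cost can be computed in NC. With a fixed fleet of three, the cost-to-go can have $2^{\Omega(T)}$ pieces, and deciding whether an optimal schedule ends above a given output is P-complete. Both hardness results also hold with small quadratic cost terms, and both use numbers with $O(T)$ bits. Discounting alone can cause them: they hold at constant prices for every fixed discount factor below one, for a fleet and tariff depending on that factor. Without discounting, every fixed fleet with linear costs and a fixed rational tariff is easy.

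**Categories and Subject Descriptors:** G.1.6 [Optimization]: Linear programming, Convex programming

**General Terms:** Economic dispatch, Ramping constraints, Discounted lookahead, P-completeness

## 1. INTRODUCTION

A microgrid that relies on wind must revise its generation plan often. Each revision solves a multi-period dispatch problem, in which ramping limits tie every slot to the next. The same problem defines the hindsight benchmark for online schedulers.

Narayanaswamy, Garg and Jayram [1] study this setting. Their lookahead scheduler, which builds on [2], discounts future costs geometrically. They also introduce a model with several generators. In their Appendix C they remark that, for one generator, backward dynamic programming needs no discretization, because the number of candidate levels grows only linearly with the horizon.

Putting these three ingredients together suggests some questions. (i) Is there still a small candidate set when there are several generators? (ii) If not, how many generators does it take to destroy it? (iii) Does discounting change the answer? We settle all three for linear generation costs.

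- For two generators, we exhibit a candidate set of polynomial size and derive an NC algorithm for the optimal cost.
- For three generators, we show that the cost-to-go can have exponentially many pieces and that optimal dispatch can evaluate any Boolean circuit.
- We show that a fixed discount factor below one suffices for this behavior, even when prices never change.

### 1.1 Need for a finer complexity analysis

Discounting and averaging have been studied for their effect on the quality of lookahead decisions [2, 3, 4]. Exact dynamic programs are known for a single ramp-constrained unit [5]. The number of pieces of the cost-to-go matters to such programs and to explicit model predictive control [6], both of which store the pieces.

The closest earlier results concern network flows. Parametric minimum-cost flow can have exponentially many breakpoints [7, 8, 9]. The recursive network of Disser and Skutella [9] repeatedly reverses the flow through an inner copy of itself, and our folding blocks use that idea. Maximum flow is P-complete in general [10], but is in NC on networks of bounded treewidth [11].

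Those lower bounds are free to choose the network and every arc capacity. In dispatch the network is prescribed, and generator limits and costs do not change over time. We know of no earlier threshold in the number of generators.

## 2. RESEARCH METHODOLOGY AND CONTRIBUTIONS

We use two measures of difficulty: the number of pieces of the cost-to-go, and parallel complexity. NC denotes polylogarithmic time on polynomially many processors. A P-complete problem is solvable in polynomial time, but every other such problem, including linear programming, reduces to it in logarithmic space [12].

The table summarizes the results for linear costs. "Easy" means polynomially many pieces and an NC algorithm for the optimal cost. "Hard" means exponentially many pieces and P-completeness, in the worst case.

| | Two generators | Three generators |
|---|---|---|
| Fixed rational tariff, no discount | easy | easy |
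| Constant prices, fixed discount below 1 | easy | hard |
| Varying prices, any discount | easy | hard |

The upper bound for two generators comes from viewing a schedule as a ladder, on which the active constraints can change only polynomially often. For the lower bounds, we make the optimal schedule apply the map $y\mapsto |y|-c$ to a small deviation in output, with $c$ set by the demand. Iterating this map creates exponentially many pieces and can simulate a circuit.

Section 3 gives the model. Section 4 treats the easy cases, and Section 5 treats three generators. Three supporting lemmas are proved in the appendices.

## 3. MODEL DESCRIPTION

Generator $i\in\{1,\dots,N\}$ has capacity $D_i>0$ and ramp limit $R_i>0$. A schedule satisfies
$$0\le\theta^i_t\le D_i,\qquad |\theta^i_t-\theta^i_{t-1}|\le R_i .$$
Write $\Theta_t=\sum_i\theta^i_t$, $y^+=\max(y,0)$ and $y^-=\max(-y,0)$. Given net demand $x_t$ and prices $\lambda^{buy}_t\ge\lambda^{sell}_t$, slot $t$ costs
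$$C_t=\sum_i\big(a_i(\theta^i_t)^2+b_i\theta^i_t\big)+\lambda^{buy}_t(x_t-\Theta_t)^+-\lambda^{sell}_t(\Theta_t-x_t)^+ ,$$
where $a_i\ge0$. Costs are *linear* if every $a_i$ is zero.

For $\gamma\in(0,1]$, the *cost-to-go* is
$$V(\theta_0)=\min\sum_{t=1}^T\gamma^tC_t .$$
The case $\gamma=1$ is the offline problem of [1], and $\gamma<1$ is its lookahead problem. We write $W_{s,t}(\theta_s,\theta_t)$ for the least cost of slots $s+1,\dots,t$ with both endpoints prescribed. These functions are convex. A *kink* of $V$ along a segment is a point where its restriction to the segment is not differentiable.

In slot $t$, generator $i$ is *high* if $\theta^i_t=\min(\theta^i_{t-1}+R_i,D_i)$ and *low* if $\theta^i_t=\max(\theta^i_{t-1}-R_i,0)$. It moves at *full rate* if its output changes by exactly $R_i$. The slot is *balanced* if $\Theta_t=x_t$.

## 4. EXACT DISPATCH: THE EASY CASES

### 4.1 Two generators

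Put $u_t=\theta^1_t$ and $v_t=-\theta^2_t$, and set $x_0=0$. Regard $u_t,v_t$ as column $t$ of a ladder. The *rail edges* join consecutive $u$'s and consecutive $v$'s, and the *rung* in column $t$ joins $u_t$ to $v_t$.

A rail edge is *tight* if the generator moves at full rate. A rung is *tight* if $u_t-v_t=x_t$. A *component* means a connected component of the graph of tight edges. If a component has no node at an output bound, it can be shifted slightly in either direction. With linear costs, the cost changes affinely under this shift.

Given two columns, the *canonical* schedule between them is the lexicographically least among the cheapest ones. Restricting a canonical schedule to a shorter range of columns gives a canonical schedule. Every component that avoids the two end columns has a node at a bound. Otherwise both shifts would be optimal, and one would be lexicographically smaller.

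Let $\Gamma$ be the set of numbers that differ from one of $0,D_1,-D_2$ by $jR_1$ or $jR_2$, for an integer $|j|\le T$. It has $O(T)$ elements.

**Theorem 1.** *Let $N=2$ and let costs be linear. For arbitrary demand, prices and $\gamma$, there is a set of $O(T^7)$ levels that contains all output coordinates of all vertices of the epigraphs of $V$ and of every $W_{s,t}$. Hence these functions have polynomially many pieces. For rational data, the optimal cost can be computed in NC.*

**Proof.** Take a vertex of the epigraph of $W_{s,t}$ and the canonical schedule joining its endpoints. Every component now has a node at a bound, including those that meet an end column. Otherwise the two shifts would express the vertex as a midpoint of distinct points of the epigraph.

Follow a simple tight path from an endpoint node to a node at a bound. If the path uses no rung, the endpoint value lies in $\Gamma$. Otherwise, let its first and last rungs lie in columns $p$ and $p'$. There are $O(T^2)$ choices for this pair.

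One node of column $p'$ has its value in $\Gamma$, and the tight rung determines the other. So column $p'$ has $O(T)$ possible values. If $p\ne p'$, the path contains a tight path joining the two columns and lying between them. By Lemma 5 (Appendix A), column $p$ then has $O(T^3)$ possible values. Finally, the endpoint is joined to column $p$ by tight rail edges, which allows $O(T)$ offsets. The product is $O(T^7)$.

The epigraph of $V$ is a projection of that of $W_{0,T}$, so the same set serves for $V$. The dimension is fixed, so polynomially many vertices imply polynomially many facets.

For the algorithm, compute the epigraphs by divide and conquer, using
$$W_{r,t}(\theta_r,\theta_t)=\min_{\theta_s}\big[W_{r,s}(\theta_r,\theta_s)+W_{s,t}(\theta_s,\theta_t)\big].$$
A merge intersects two polyhedra in $\mathbb R^8$, projects the result, and discards redundant vertices and inequalities. This can be done in NC by examining all subsets of constant size.

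There are $O(\log T)$ levels of merges, and every function computed has polynomial size by the first part. After denominators are cleared, every vertex is integral, since its output coordinates are signed sums of limits and demands. Bit lengths therefore stay polynomial. ∎

### 4.2 Fixed tariffs without discounting

The next statement is a routine consequence of flow duality. We include it as the baseline for Theorem 4.

**Proposition 2.** *Fix $N$, let $\gamma=1$, and let costs be linear. Suppose that all $b_i$ and all prices are integers of absolute value at most $C$. Then $V$ is the maximum of at most $(4(N+1)CT+1)^N$ affine functions. For rational data with $C$ polynomial in $T$, the optimal cost can be computed in NC.*

**Proof.** By linear programming duality, $V(\theta_0)$ is the maximum of
$$q_1\cdot\theta_0+\sum_{t=1}^T\Big[\pi_tx_t-\sum_i\Big(R_i|q^i_t|+D_i\,(q^i_t-q^i_{t+1}+\pi_t-b_i)^+\Big)\Big]$$
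over $\pi_t\in[\lambda^{sell}_t,\lambda^{buy}_t]$ and $q_t\in\mathbb R^N$, with $q_{T+1}=0$.

Substitute the potentials $P_t=\sum_{s\ge t}\pi_s$ and $Q^i_t=q^i_t+P_t$. Each term and constraint then involves a single difference of potentials, with integer breakpoints of size at most $C$. The maximum is attained at a vertex of the resulting arrangement. There, every potential is linked to the zero potentials at time $T+1$ by a chain of differences at breakpoints.

So all potentials may be taken to be integers of size at most $(N+1)CT$, which bounds the number of slopes $q_1$. The maximum is also a longest path in a layered graph of polynomial size. Repeated $(\max,+)$ matrix multiplication finds it in NC. ∎

## 5. EXACT DISPATCH WITH THREE GENERATORS

Throughout this section $N=3$ and
$$R_i=1,\qquad b_i=\beta+i,\qquad 0\le a_i\le \frac1{4D_i}.\tag{1}$$
The marginal cost of generator $i$ therefore lies in $[\beta+i,\beta+i+\tfrac12]$. The constant $\beta$ is arbitrary, and a large $\beta$ makes all the prices below positive.

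We say that a fleet, with a given $\gamma$ and class of prices, is *hard with block length $M$* if both of the following hold.

- **(H1)** For every $K$, there is an instance with $T=MK$ in which $V$ has at least $2^K-1$ kinks along a segment where only $\theta^3_0$ varies.
- **(H2)** Suppose the fixed parameters are rational. It is P-complete to decide, given an instance and a number $\xi$, whether some optimal schedule has $\Theta_T\ge\xi$. Moreover, the optimal cost cannot be computed in NC unless NC = P.

A *folding program* is a sequence
$$y_k=|y_{k-1}|-c_k,\qquad k=1,\dots,K.$$
Sections 5.1 and 5.2 build instances, independent of $y_0$, whose unique optimal schedule executes such a program, one fold per block. Section 5.3 deduces hardness. Within a block we write $y,c,y'$ for $y_{k-1},c_k,y_k$.

We verify optimality by shadow prices. Given a schedule and numbers $\pi_t$, let $g^i_t=2a_i\theta^i_t+b_i$ and $q_{T+1}=0$, and define, backward in time,
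$$h^i_t=g^i_t+\gamma q^i_{t+1},\qquad q^i_t=\begin{cases}h^i_t-\pi_t&\text{if $i$ moves at full rate in slot $t$,}\\ 0&\text{otherwise.}\end{cases}\tag{2}$$
The $\pi_t$ form a *certificate* if every slot satisfies the following three conditions.

1. Generator $i$ is high whenever $h^i_t<\pi_t$, and low whenever $h^i_t>\pi_t$.
2. If the slot is not balanced, then $\pi_t$ is the price at which energy is traded, and no $h^i_t$ equals $\pi_t$.
3. If the slot is balanced, then $\lambda^{sell}_t<\pi_t<\lambda^{buy}_t$. Also, either at most one $h^i_t$ equals $\pi_t$, or all generators move at full rate in the same direction.

By Lemma 6 (Appendix B), a schedule with a certificate is the unique optimum.

A slot has *pivot* $j$ if all generators $i<j$ are high and all generators $i>j$ are low.

### 5.1 Time-varying prices

**Theorem 3.** *Assume (1) with $D_1=D_2=D_3=14$. For every $\gamma\in(0,1]$, the fleet is hard with block length 41. The buying price can be kept constant, and all prices lie within 110 of $\beta$.*

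**Proof.** Consider programs with every $|y_k|\le\eta:=8^{-T}/2$. A block starts at $(14,14,13+y)$ and proceeds as follows.

| Row | Slots | Demand | Pivot | Outputs at the end of the row |
|---|---|---|---|---|
| 1 | 11 | 0 | 1, low | $(3,\ 3,\ 2+y)$ |
| 2 | 1 | 6 | 1, balancing | $(3-y,\ 2,\ 1+y)$ |
| 3 | 1 | 0 | 3, low | $(4-y,\ 3,\ y^+)$ |
| 4 | 8 | 0 | 3, high | $(12-y,\ 11,\ 8+y^+)$ |
| 5 | 1 | 31 | 2, balancing | $(13-y,\ 11-y^-,\ 7+y^+)$ |
| 6 | 1 | 0 | 1, high | $(14-y^+,\ 10-y^-,\ 6+y^+)$ |
| 7 | 1 | 0 | 1, low | $(13-y^+,\ 9-y^-,\ 5+y^+)$ |
| 8 | 1 | $29-c$ | 3, balancing | $(14-y^+,\ 10-y^-,\ 5+y')$ |
| 9 | 4 | 0 | 2, high | $(14,\ 14-y^-,\ 1+y')$ |
| 10 | 12 | 0 | 3, high | $(14,\ 14,\ 13+y')$ |

The schedule is feasible, and rows 2, 5 and 8 are balanced. All other rows sell. Every non-pivot generator moves at full rate, except generator 1 in row 9 and generators 1 and 2 in row 10, which never do. This pattern does not depend on the program.

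*Reference prices.* Apply (2) to the schedule with $y=c=0$ in every block, choosing $\pi_t$ to be the pivot's value of $h_t$. Denote the results by $\bar h,\bar q,\bar\pi$.

We claim that $\bar q^1_t\le\bar q^2_t\le\bar q^3_t$. If this holds at $t+1$, then (1) gives
$$\bar h^{i+1}_t-\bar h^i_t\ge\tfrac12.\tag{3}$$
In rows 1–8 we have $\bar q^i_t=\bar h^i_t-\bar\pi_t$. In row 9 we have $\bar q_t=(0,0,\bar h^3_t-\bar\pi_t)$, and in row 10 we have $\bar q_t=0$. The claim follows by backward induction.

The pivot's entry of $\bar q_t$ is zero. The spread $\bar q^3-\bar q^1$ grows by at most $5/2$ per slot and is reset in every block. Thus $|\bar\pi_t-\beta|<107$. Because of the reset, $\bar\pi_t$ takes values from a fixed finite table.

*Actual prices.* Let $\epsilon_t=8^{-t}$ and $\lambda^{buy}_t=\beta+110$.

- In a selling slot, set $\lambda^{sell}_t=\bar\pi_t+\epsilon_t$ if the pivot is to be high, and $\lambda^{sell}_t=\bar\pi_t-\epsilon_t$ if it is to be low. Take $\pi_t=\lambda^{sell}_t$.
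- In a balanced slot, set $\lambda^{sell}_t=\bar\pi_t-1$, and take $\pi_t$ to be the pivot's value of $h_t$.

We show that $|h^i_t-\bar h^i_t|<\epsilon_t$ for all $i$ and $t$. Marginal costs differ from their reference values by at most $\eta$, which settles $t=T$.

Suppose the bound holds at $t+1$. Then $|\pi_{t+1}-\bar\pi_{t+1}|\le\epsilon_{t+1}$, so $|q^i_{t+1}-\bar q^i_{t+1}|<2\epsilon_{t+1}$. For the pivot this is true whether or not it moves at full rate, because its reference value of $h-\pi$ is zero. The error at time $t$ is therefore less than $\eta+2\epsilon_{t+1}<\epsilon_t$.

In a selling slot, the pivot's $h_t-\pi_t$ now has the required strict sign. In every slot the other generators have the required strict signs, by (3) and $2\epsilon_t<\tfrac12$. In balanced slots, $\pi_t$ lies strictly between the two prices. So we have a certificate, and Section 5.3 completes the proof. ∎

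### 5.2 Constant prices with discounting

Fix $\gamma\in(0,1)$. Put $G=5/2$ and $H=G/(1-\gamma)$, and choose an integer $m$ with $\gamma^m\le1/(10H)$.

**Theorem 4.** *Assume (1) with $D_1=D_3=m+4$ and $D_2=m+\tfrac52$. At the constant prices*
$$\lambda^{sell}=\beta+1-3H,\qquad\lambda^{buy}=\beta+\tfrac72+3H,$$
*the fleet is hard with block length $3m+5$.*

**Proof.** Consider programs with every $|y_k|\le1/4$. An odd-numbered block starts at $(m+4,\ m+\tfrac52,\ m+3+y)$ and proceeds as follows.

| Row | Slots | Action | Outputs at the end of the row |
|---|---|---|---|
| 1 | 1 | pivot 2 | $(m+4,\ m+2-y,\ m+2+y)$ |
| 2 | $m+1$ | all low | $(3,\ 1-y,\ 1+y)$ |
| 3 | 1 | pivot 1 | $(3-y',\ y^-,\ y^+)$ |
| 4 | $m$ | all high | $(m+3-y',\ m+y^-,\ m+y^+)$ |
| 5 | $m$ | all low | $(3-y',\ y^-,\ y^+)$ |
| 6 | 2 | all low | $(1-y',\ 0,\ 0)$ |

In rows 1–5, set demand equal to total output. This total does not depend on $y$; for example, it is $3+c$ in row 3. In row 6, set demand to zero, so that the microgrid sells. All generators move at full rate in rows 2, 4 and 5.

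Even-numbered blocks are mirror images under
$$(\theta^1,\theta^2,\theta^3)\mapsto(D_3-\theta^3,\ D_2-\theta^2,\ D_1-\theta^1),\qquad x\mapsto D_1+D_2+D_3-x .$$
The final state in the table is the mirror image of the initial state with $y'$ in place of $y$, so the blocks fit together. The argument below uses only the ranges of the marginal costs and the two prices. These are symmetric under the mirror, with prices reflected about $\beta+9/4$. It is therefore enough to treat an odd block.

Take $\pi_t=\lambda^{sell}$ in row 6, $\pi_t=\min_ih^i_t$ in rows 2 and 5, and $\pi_t=\max_ih^i_t$ in row 4. In rows 1 and 3, take the pivot's value of $h_t$.

Let $\rho_t$ be the diameter of $\{0,q^1_t,q^2_t,q^3_t\}$. Then $|h^i_t-g^i_t|\le\rho_{t+1}$. In every balanced slot,
$$\rho_t\le\max_ih^i_t-\min_ih^i_t\le G+\gamma\rho_{t+1}.\tag{4}$$
Assume $\rho\le2H$ in the slot following the block, as is true after the last block. We work backward.

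*Row 6.* In the last slot, $h^i_t\ge\beta+1-2H>\lambda^{sell}$, so $q_t\ge0$. The same conclusions then hold in the preceding slot. Each of these two slots increases $\rho$ by at most $G+3H\le4H$. At the first of them, therefore, $\rho\le10H$, and also $q^2=q^3=0$.

*Row 5.* If $q_{t+1}$ is nonnegative and has a zero entry, then $\pi_t\in[\beta+1,\beta+\tfrac72]$, and $q_t$ has the same two properties. So all $\pi_t$ in this row lie strictly between the prices. By (4), at the first slot of the row,
$$\rho\le H+10H\gamma^m\le2H .$$

*Rows 1–4.* Inequality (4) preserves $\rho\le2H$, which closes the induction over blocks. It also puts every $\pi_t$ strictly between the prices.

It remains to check the merit order in rows 1 and 3. Each is followed by at least $m$ slots at full rate, so (2) and (4) give
$$h^{i+1}_t-h^i_t=\sum_{k=0}^{m-1}\gamma^k\big(g^{i+1}_{t+k}-g^i_{t+k}\big)+\gamma^m\big(h^{i+1}_{t+m}-h^i_{t+m}\big)\ge\tfrac12-2H\gamma^m>0 .$$
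All the conditions of a certificate hold, and Section 5.3 completes the proof. ∎

### 5.3 From folds to hardness

Let $\eta=8^{-T}/2$ for Theorem 3, and $\eta=1/4$ for Theorem 4.

**Proof of (H1).** Take $c_k=\eta2^{-k}$ and $y_0=z\in[-\eta,\eta]$. By induction, $y_k(z)$ has $2^k$ linear pieces of slope $\pm1$, each covering $[-\eta2^{-k},\eta2^{-k}]$. The functions $y_0,\dots,y_{K-1}$ have $2^K-1$ zeros in total. These are distinct, because after a zero all later values are endpoints of their ranges.

Let $z_0$ be a zero of $y_{k-1}$. In row 3 of block $k$, generator 3 moves from $1+y$ to $y^+$; in a mirrored block, generator 1 does the mirror image. At $z_0$ this is a move at full rate, with $h^i_t\ne\pi_t$. Apply inequality (5) of Appendix B at $z_0$, comparing with the optimal schedule for $z$. It gives constants $\mu$ and $\kappa>0$ such that
$$V(z)\ge V(z_0)+\mu(z-z_0)+\kappa\,y_{k-1}(z)^- .$$
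Near $z_0$, the last term equals $\kappa|z-z_0|$ on one side and zero on the other. Hence $V$ is not differentiable at $z_0$. ∎

**Proof of (H2).** The decision problem is in P: solve the convex quadratic program with and without the constraint $\Theta_T\ge\xi$, and compare the values [14].

Evaluating a NAND circuit is P-complete [12]. Lemma 7 (Appendix C) converts a circuit into a folding program with $y_0=0$, odd length $K$, and $y_K\neq0$ whose sign is the circuit's output. Folds are positively homogeneous, so we can scale the program by $\eta$. The corresponding dispatch instance is computable in logarithmic space.

Its unique optimal schedule has $\Theta_T=41+y_K$ in Theorem 3, and $\Theta_T=1-y_K$ in Theorem 4. Taking $\xi=41$, or taking $\xi=1$ and negating the circuit, gives the reduction.

In both instances $x_T=0$. Raising $x_T$ to $\xi$ adds
$$\gamma^T\big[\lambda^{sell}_T\xi+(\lambda^{buy}_T-\lambda^{sell}_T)(\xi-\Theta_T)^+\big]$$
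to the cost of every schedule. So the answer is yes exactly when the optimal cost changes by $\gamma^T\lambda^{sell}_T\xi$. Two evaluations of the optimal cost therefore decide the circuit. ∎

**A consequence for flows.** Linear dispatch is a minimum-cost flow on the usual inventory network. Each slot has a hub with supply $x_t-x_{t-1}$, joined to one node per generator by an arc that carries the change in its output. Arcs to the next slot, or to a final sink, carry the outputs and the imbalance. With three generators this network has pathwidth at most four. Thus the value of a minimum-cost flow cannot be computed in NC on such networks unless NC = P, in contrast to maximum flow [11].

## 6. CONCLUSIONS AND FUTURE WORK

With linear costs, the small candidate set observed in [1] for one generator has a polynomial analogue for two generators and none for three. Assuming NC ≠ P, the same boundary separates efficient parallel computation of the optimal cost from inherently sequential computation. At a fixed tariff, discounting is enough to cross it.

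The hard instances use numbers with $O(T)$ bits, and they do not rule out fast approximation. For linear costs some growth in precision is unavoidable: with integer demands and limits, integrality of flows makes the output coordinates of every vertex of $V$ integral.

Three questions remain. We have not determined whether Theorem 1 extends to quadratic costs, and its exponent is probably far from optimal. Also, the guarantee in [1] uses a discount factor that tends to one with the horizon. The bound (H1) of Theorem 3 covers that choice with varying prices, but the case of constant prices is open.

## APPENDIX

## A. SLIDING ONE COLUMN OF THE LADDER

We move one end of the ladder, count the changes on the rails, and then count the changes on the rungs.

**Lemma 5.** *In the setting of Theorem 1, fix columns $p\ne p'$ and the values in column $p'$. Set $u_p=z$ and $v_p=z-x_p$. For only $O(T^3)$ feasible values of $z$ does the canonical schedule between these columns contain a tight path joining them.*

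**Proof.** Assume $p<p'$; the other case is symmetric. The feasible values of $z$ form an interval. The canonical schedule is the lexicographic optimum of a linear program whose right-hand side is affine in $z$. It is therefore continuous and piecewise affine.

Let $X$ be the component containing column $p$. Except at finitely many $z$, the tight edges and the nodes at bounds are locally constant. Every other component meets column $p'$ or has a node at a bound. So the nodes of $X$ have derivative 1 in $z$, and all other nodes have derivative 0. In particular, every node is nondecreasing in $z$.

*Rails.* Let $w$ denote either rail. The increment $w_{t+1}-w_t$ increases only when $w_{t+1}\in X$ and $w_t\notin X$. In that case $X$, being connected, meets every column from $p$ to $t+1$. Every tight rung in those columns therefore belongs to $X$.

It follows that the component of $w_t$ is a stretch of its own rail, ending at $t$ and avoiding both end columns. This stretch has a node at a bound, so $w_t\in\Gamma$.

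Since $w_t$ is monotone and $|\Gamma|=O(T)$, the range of $z$ splits into $O(T)$ intervals of two kinds. On the first kind, $w_t$ is constant and the increment is nondecreasing. On the second, $w_t$ avoids $\Gamma$ and the increment is nonincreasing. Each rail edge thus changes its tightness $O(T)$ times. Altogether, $O(T^2)$ points split the range into open intervals on which the set of tight rail edges is constant.

*Rungs.* Fix one such interval. The tight rail edges divide each rail into segments. Join two segments if they share a column. The resulting graph is a forest: scanning from left to right, every new adjacency involves a segment that has not appeared before.

Root its tree at the segment of $u_p$. The set $X$ is a subtree containing the root, so a segment moves only when its parent moves. Hence each difference $u_t-v_t$ is monotone on the interval, and each rung changes its tightness at most twice.

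In total, $O(T^3)$ points split the range into open intervals on which all tight edges are constant. On such an interval $X$ moves with $z$, so it cannot meet the fixed column $p'$. ∎

## B. CERTIFICATES OF OPTIMALITY

**Lemma 6.** *Suppose a schedule $\theta$ has a certificate. For every feasible schedule $\theta+e$, possibly with a different initial state,*
$$\mathrm{cost}(\theta+e)-\mathrm{cost}(\theta)\ \ge\ \gamma\,q_1\cdot e_0+\sum_{t,i}\gamma^t\sigma^i_t,\tag{5}$$
*where*
$$\sigma^i_t=(h^i_t-\pi_t)\,e^i_t-q^i_t\,e^i_{t-1}\ \ge\ 0 .$$
*Moreover, $\theta$ is the unique optimal schedule from $\theta_0$.*

**Proof.** By convexity and conditions 2 and 3, the cost of slot $t$ increases by at least $\sum_i(g^i_t-\pi_t)e^i_t$. In a balanced slot this inequality is strict unless $\sum_ie^i_t=0$. Substitute $g_t=h_t-\gamma q_{t+1}$ and sum with weights $\gamma^t$ to obtain (5).

Suppose $h^i_t<\pi_t$, so that generator $i$ is high. If it moves at full rate, then $e^i_t\le e^i_{t-1}$ and $\sigma^i_t=(h^i_t-\pi_t)(e^i_t-e^i_{t-1})\ge0$. Otherwise it is at capacity, so $e^i_t\le0$ and $\sigma^i_t=(h^i_t-\pi_t)e^i_t\ge0$. The case $h^i_t>\pi_t$ is symmetric, and $h^i_t=\pi_t$ gives $\sigma^i_t=0$. Taking $e_0=0$ proves optimality.

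If $\theta+e$ is also optimal and $e_0=0$, then every $\sigma^i_t$ vanishes, and $\sum_ie^i_t=0$ in every balanced slot. Suppose $e_{t-1}=0$. Then $e^i_t=0$ whenever $h^i_t\ne\pi_t$, which settles unbalanced slots. In a balanced slot, either only one coordinate remains, or all coordinates of $e_t$ have the same weak sign. In both cases their zero sum forces $e_t=0$. Induction gives uniqueness. ∎

## C. FOLDING PROGRAMS EVALUATE CIRCUITS

Storing gates in the digits of one number follows Karloff and Ruzzo [13]. A fold may negate all lower digits, so we add a marker digit that lets a later fold restore their sign.

**Lemma 7.** *A circuit of constants and NAND gates can be converted in logarithmic space into a folding program of odd length $K$, with $y_0=0$ and all $|y_k|\le1$, such that $y_K>0$ if the output is true and $y_K<0$ otherwise.*

**Proof.** Order the gates $1,\dots,n$ topologically, with the output last. Add an unused first gate if needed to make $n$ odd. Encode true and false by $s_k=1$ and $s_k=-1$.

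Let $d_k=s_k$ for a constant gate, and $d_k=1-s_i-s_j$ for the NAND of gates $i$ and $j$. Then $d_k\in\{-1,1,3\}$ and $s_k=\operatorname{sign}d_k$. Write $d_k=\alpha_k+\sum_{j<k}w_{kj}s_j$, and define
$$Y_k=\sum_{l\ge k}\Big[\Big(\alpha_l+\sum_{j<k}w_{lj}s_j\Big)16^{-2l}+16^{-2l-1}\Big],\qquad E_k=\sum_{l>k}w_{lk}16^{-2l}.$$
The numbers $Y_1$ and $E_k$ depend only on the description of the circuit. The first fold, with constant $-Y_1$, produces $Y_1$.

Put $U=16^{-2k}$ and write $Y_k=d_kU+U/16+r$. Then $Y_{k+1}=r+s_kE_k$, and
$$|r|+|E_k|\le \frac{6U}{255}<\frac U{16}.$$
Let $s=s_k$ and $s'=|d_k|-2\in\{-1,1\}$. Three folds, with constants $2U-E_k$, $U$ and $U/16$, give in turn
$$s'U+s\,(U/16+r)+E_k,\qquad ss'\,(U/16+r+sE_k),\qquad r+sE_k .$$
At each step, the displayed bound ensures that the leading term determines the sign. The last value is $Y_{k+1}$.

After $K=3n-2$ folds we reach $Y_n$, which is nonzero and has sign $s_n$. All intermediate values have absolute value less than 1, and the digits of all constants can be computed in logarithmic space. ∎
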